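# A Parisi Formula for Minimal Investment Risk with Arbitrary Cost and Covariance When Periods Outnumber Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimum of sample risk plus cost for $N$ assets observed over $p$ periods, when $p/N\to\alpha>1$. The returns are an arbitrary linear transform of i.i.d. variables with finite fourth moment. The feasible set is any set of portfolios with bounded true risk, and the cost is any function bounded below. No convexity, separability, or symmetry is assumed. We prove that, to any prescribed accuracy, the minimum per asset is obtained by dividing the feasible set into a bounded number of pieces and applying a Parisi-type bound to each piece. These bounds involve only problems whose random term is linear in the portfolio, and the approximation is uniform over covariances, constraints, and costs. We also show that one piece is not enough in general, and that the minimum has a limit for moving-average correlations with finitely many lot sizes and a common cost per asset.

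**Keywords:** mean-variance model, investment risk with cost, nonconvex cost, Lagrange multiplier method, replica symmetry breaking

## 1. Introduction

An investor who follows Markowitz [1] minimizes a risk computed from a finite sample of returns. When the numbers of assets and periods are comparable, this is a quenched disordered system, and it has been studied with the methods of spin glass theory. For instance, Ciliberti and Mézard analyzed risk minimization with replicas [2], and Caccioli *et al.* examined the penalties induced by market impact [3]. Shinzato computed the minimal risk with a linear cost for independent assets and pointed out the similarity to the Hopfield and Sherrington–Kirkpatrick (SK) models [4]. He left piecewise linear costs, nonlinear costs, and more general utility functions for future work.

The rigorous theory is well developed for convex problems. Gordon's inequality [5] bounds the minimum from below by a problem with a linear random term. This bound is exact under convexity [6], and Oymak and Tropp extended it to non-Gaussian data [7]. Vilucchio *et al.* proved that it remains exact for certain nonconvex separable problems [8]. Stojnic developed a hierarchy of refinements whose exactness rests on concentration and stationarity assumptions [9].

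When replica symmetry is broken, the model result is Parisi's formula for the SK model, proved by Guerra and Talagrand [10]. Recent work treats $\pm1$ spins with orthogonally invariant couplings [11], the Hopfield model [12], and nonconvex Gaussian models [13,14]; see also [15] for perceptrons. These results use a configuration space that is a product or has a large symmetry group.

A portfolio problem usually has neither convexity nor such a structure. Fixed fees, lots, and limits on the number of holdings destroy convexity, and correlations between assets destroy the product structure. To our knowledge, no exact formula has been available in this situation.

In this paper we prove such a formula for $\alpha>1$, for every covariance, every feasible set of bounded true risk, and every cost bounded below. Its new feature is that the Parisi order parameter may depend on the portfolio, while taking a bounded number of values.

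Several ideas are borrowed. The enriched free energy is due to Guerra [10] and Mourrat [16], and adaptive interpolation to Barbier and Macris [17]. Prescribing the law of the configuration in order to make the free energy regular is suggested by [13,14], where it is done through permutation symmetry. Here we combine these ideas with the log-concavity of the Wishart law for $p>N$, a selection argument that replaces symmetry, and a duality between laws and covers.

Section 2 gives the model and the theorem. Section 3 prescribes the law of the portfolio by Lagrange multipliers. Section 4 analyzes replicas of the resulting system and proves the theorem for Gaussian returns. Section 5 treats three examples, and Section 6 concludes. The appendices solve the overlap equation and remove the Gaussian assumption.

## 2. Model Setting

The centered return vector in period $\mu=1,\dots,p$ is $x_\mu=\Gamma g_\mu$, where $\Gamma$ is any $N\times N$ matrix. The variables $g_{i\mu}$ are i.i.d. with a fixed law of mean zero, variance one, and finite fourth moment. We assume $p/N\to\alpha>1$. Put $J=N^{-1}\sum_\mu x_\mu x_\mu^{\rm T}$. The minimal investment risk with cost per asset is

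$$
\varepsilon=\frac1N\inf_{w\in\mathcal W}\Big\{\frac12w^{\rm T}Jw+\mathcal C(w)\Big\}.\tag{1}
$$

Write $\sigma(w)=\Gamma^{\rm T}w$ and $G_{\mu i}=g_{i\mu}/\sqrt N$, so that $w^{\rm T}Jw=|G\sigma(w)|^2$. The true risk of $w$ is $Q(w)=|\sigma(w)|^2/N$.

Fix $L>0$. A *market* is a deterministic triple $(\Gamma,\mathcal W,\mathcal C)$ such that $\mathcal W\subset\mathbb R^N$ is nonempty, $Q(w)\le L$ on $\mathcal W$, and $\mathcal C:\mathcal W\to\mathbb R$ is bounded below. The budget constraint is part of $\mathcal W$. The cost tolerance and the expected return are part of $\mathcal C$.

The bound on $Q(w)$ is usually harmless. The extreme eigenvalues of $G^{\rm T}G$ converge to $(\sqrt\alpha\pm1)^2$ [18]. Suppose that $\mathcal C(w)\ge-L_0N(1+\sqrt{Q(w)})$ and that some feasible portfolio has $Q$ and $\mathcal C/N$ at most $L_0$. Then, with probability tending to one, restricting to $Q(w)\le L$ does not change (1), for a suitable $L=L(\alpha,L_0)$.

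A *trial* $\tau=(Q,\kappa,\gamma)$ consists of a number $Q\in[0,L]$, a measurable function $\kappa:[0,Q]\to[0,1]$, and a nondecreasing function $\gamma:[0,Q]\to[0,\infty)$ with finitely many values $\gamma_1<\dots<\gamma_k$. It has *order at most* $M$ if $k\le M$ and $\gamma_k\le M$. Set

$$
h_j=\alpha\int_{\{\gamma=\gamma_j\}}\kappa^2\,ds,\qquad
\Theta(\tau)=\frac\alpha2\int_0^Q\big(2\kappa-\kappa^2+s\gamma\kappa^2\big)\,ds.\tag{2}
$$

The trial is *admissible* for a nonempty $A\subset\mathcal W$ if $Q\le Q(w)$ on $A$. In that case let $\sigma_Q(w)$ be $\sigma(w)$ rescaled to length $\sqrt{NQ}$. With independent standard Gaussian vectors $z_j\in\mathbb R^N$, define

$$
U_k=\inf_{w\in A}\Big\{\mathcal C(w)+\sum_{j=1}^k\sqrt{h_j}\,z_j\cdot\sigma_Q(w)\Big\},\qquad
U_{j-1}=-\frac1{\gamma_j}\log E_{z_j}e^{-\gamma_jU_j}.\tag{3}
$$

For $\gamma_j=0$ the last expression means $E_{z_j}U_j$. Finally, put

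$$
\mathcal P(A,\tau)=\frac{U_0}N+\Theta(\tau),\qquad
\varepsilon_M=\sup\ \min_i\mathcal P(A_i,\tau_i).\tag{4}
$$

The supremum is over covers of $\mathcal W$ by at most $M$ nonempty subsets $A_i$, each with an admissible trial $\tau_i$ of order at most $M$. The number $\varepsilon_M$ is deterministic, and its definition contains no random matrix.

**Theorem.** *Fix $\alpha>1$, $L$, and $\delta>0$. The following limits hold as $N\to\infty$, uniformly over markets.*

*(a) For every $M$, $\Pr(\varepsilon<\varepsilon_M-\delta)\to0$.*

*(b) There is $M=M(\alpha,L,\delta)$ such that $\Pr(\varepsilon>\varepsilon_M+\delta)\to0$.*

Trials with $\gamma=0$ and constant $\kappa$ give Gordon's bound. The theorem also locates the optimal portfolios, because it applies to every subset $\mathcal W'\subset\mathcal W$. If $\varepsilon_M(\mathcal W')\ge\varepsilon_M(\mathcal W)+3\delta$ with $M$ as in (b), then with high probability $\mathcal W'$ contains no minimizer. One may take $\mathcal W'$ to be a range of investment concentrations or of true risks.

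We will use the control representation of (3) [19]. Write $U_k=f(\sum_j\sqrt{h_j}z_j)$, where $f$ is $\sqrt{NQ}$-Lipschitz, and let $W$ be a Brownian motion in $\mathbb R^N$. Then

$$
U_0=\inf_b E\Big[f\Big(\sqrt\alpha\int_0^Q\kappa\,dW+\alpha\int_0^Q\gamma\kappa^2b\,ds\Big)+\frac\alpha2\int_0^Q\gamma\kappa^2|b|^2ds\Big],\tag{5}
$$

where $b$ is adapted and $|b_s|\le\sqrt{NQ}$. This follows from Itô's formula, the optimal control being minus the gradient of the value function. It gives two continuity properties, with constants depending only on $\alpha$ and $L$.

- **(C1)** Moving each $\sigma_Q(w)$ on its sphere by at most $\rho\sqrt N$ changes $\mathcal P$ by $O(\rho(1+\gamma_k))$.
- **(C2)** Changing $\gamma$ by at most $\rho$ in the supremum norm changes $\mathcal P$ by $O(\rho)$.

## 3. Lagrange Multiplier Method

In Sections 3 and 4 the $g_{i\mu}$ are Gaussian and $p\ge N+1$. Fix $\beta\ge1$ and an integer $n\ge3$. Put

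$$
x_*=(1+\alpha\beta^2L)^{1/2},\qquad D=[0,\beta]\times[-x_*-1,x_*+1]^{n-1}.
$$

Constants $C$ depend on $\alpha,L,\beta$, and constants $C_n$ also on $n$. Terms $o(1)$ vanish as $N\to\infty$ with these parameters fixed, uniformly in everything else.

Let $K$ be a finite subset of the sphere $|\sigma|^2=NQ$, with $Q\le L$. For $(t,x)\in D$ and $\varphi:K\to\mathbb R$, define

$$
H(\sigma)=-\frac t2|G\sigma|^2+\sum_{j=1}^{n-1}x_jz_j\cdot\sigma+\varphi(\sigma),
$$

$$
\Phi_{n-1}=\log\sum_{\sigma\in K}e^{H(\sigma)},\qquad
\Phi_{j-1}=\frac nj\log E_{z_j}e^{j\Phi_j/n},\qquad
F(t,x,\varphi)=\frac1NE\Phi_0.\tag{6}
$$

We write $F^K$ when the set must be shown. Let $\mathbb P$ be the law of $(G,z,\sigma)$ with density

$$
e^{H-\Phi_{n-1}}\prod_{j=1}^{n-1}e^{j(\Phi_j-\Phi_{j-1})/n}
=\exp\Big(H(\sigma)-\frac1n\sum_{j=0}^{n-1}\Phi_j\Big)\tag{7}
$$

relative to Gaussian measure times counting measure, and let $\mathbb E$ be its expectation. Each factor on the left is a conditional density, so $G$ remains Gaussian under $\mathbb P$. For $j<n$, let $\mathcal F_j$ be generated by $G,z_1,\dots,z_j$, and let $\mathcal F_n$ contain everything. Set

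$$
m_j=\mathbb E[\sigma\mid\mathcal F_j],\quad r_j=\frac{\sigma\cdot m_j}N,\quad
q_j=\mathbb Er_j=\frac{\mathbb E|m_j|^2}N,\quad a_j=Q-\frac1n\sum_{i=j}^{n-1}r_i.
$$

Then $|r_j|\le Q$ and $0\le q_0\le\dots\le q_n=Q$.

If $H$ is replaced by $H+sV$, backward induction gives, at $s=0$,

$$
\partial_s\Phi_j=\mathbb E[V\mid\mathcal F_j],\qquad
\frac1n\operatorname{Var}(V\mid\mathcal F_j)\le\partial_s^2\Phi_j\le\operatorname{Var}(V\mid\mathcal F_j).\tag{8}
$$

Indeed, the second derivative is the sum over $i>j$ of the conditional mean squares of the martingale increments of $V$, with weights $i/n$.

Let $\partial_j=\sigma\cdot\nabla_{z_j}$. Gaussian integration by parts in (7) gives

$$
\mathbb E[f\,z_j\cdot\sigma]=\mathbb E\,\partial_jf+Nx_j\mathbb E[fa_j]\tag{9}
$$

for bounded $f(G,z,\sigma)$ with bounded derivatives in $z$. In particular,

$$
\partial_tF=-\frac{\mathbb E|G\sigma|^2}{2N},\qquad
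\partial_{x_j}F=\frac{\mathbb E\,z_j\cdot\sigma}N=x_j\mathbb Ea_j.\tag{10}
$$

Also $|\nabla_G\Phi_0|\le tNQ\|G\|$, so the Gaussian Poincaré inequality gives, for every $\varphi$,

$$
\operatorname{Var}\Phi_0\le CN.\tag{11}
$$

We now use $\varphi$ as a Lagrange multiplier for the law of $\sigma$. For a probability $\nu$ on $K$, restrict the system to the support of $\nu$ and set

$$
F_\nu(t,x)=\min_\varphi\{F(t,x,\varphi)-\nu(\varphi)/N\}.\tag{12}
$$

Modulo constants, the objective is coercive, since $NF\ge\max\varphi-CN$. Its Hessian is positive definite modulo constants by (8). Thus the minimizer is unique up to a constant and can be chosen smooth in $(t,x)$. At the minimizer, $\sigma$ has law $\nu$ and the derivatives of $F_\nu$ are given by (10). In particular, the functions $F_\nu$ are $C_n$-Lipschitz on $D$. For every $\varphi$ on $K$,

$$
F_\nu(t,x)+\nu(\varphi)/N\le F^K(t,x,\varphi).\tag{13}
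$$

Whenever $\nu$ is given, $\mathbb P$ refers to its minimizing multiplier.

**Lemma 1.** *We have $\operatorname{Var}(z_j\cdot\sigma\mid\sigma)\le NQ$ and $\partial_{x_j}^2F_\nu\le Q$.*

*Proof.* The system depends on $G$ through $S=G^{\rm T}G$. The density of $S$ on positive definite matrices is proportional to

$$
(\det S)^{(p-N-1)/2}e^{-N\operatorname{Tr}S/2},
$$

which is log-concave because $p\ge N+1$. The function $H(\sigma)$ is affine in $(S,z)$, so every $\Phi_j$ is convex in $(S,z)$. By (7), the conditional density of $(S,z)$ given $\sigma$ is $e^{-|z|^2/2}$ times a log-concave function.

Marginals of log-concave functions are log-concave (Prékopa), so the conditional density of $z$ has the same form. Such a law has covariance at most the identity (Brascamp–Lieb) [20]. This proves the first claim.

For the second, bound $F_\nu$ at $x_j+s$ from above by using the multiplier $\varphi-s\,\mathbb E[z_j\cdot\sigma\mid\sigma]$. The bound is an equality at $s=0$. By (8) and the first claim, its second derivative there is at most $Q$. ∎

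Write $\nu_A=\nu(\cdot\mid A)$ and $e_j(A)=\mathbb E[z_j\cdot\sigma/N\mid\sigma\in A]$.

**Lemma 2.** *Let $\varphi$ be the multiplier of $\nu$ at $(t,x)$. Let $A\subset\operatorname{supp}\nu$ have mass $a>0$, and let $A'$ be its complement in the support.*

*(a) For $(t,x')\in D$,*

$$
F_{\nu_A}(t,x')\ge F(t,x,\varphi)-\frac{\nu_A(\varphi)}N+\sum_j(x_j'-x_j)e_j(A)-\frac{C_n}{a\sqrt N}.
$$

*(b) If $a<1$, then $0\le F_\nu-aF_{\nu_A}-(1-a)F_{\nu_{A'}}\le C_n/\sqrt N$.*

*Proof.* (a) Let $H',\Phi_j'$ belong to the system on $A$ with parameters $(t,x',\varphi')$, where $\varphi'$ is arbitrary. Put $Y_n=1_Ae^{H'-H}$ and $Y_j=e^{\Phi_j'-\Phi_j}$ for $j<n$. Then

$$
Y_{j-1}=\mathbb E[Y_j^{j/n}\mid\mathcal F_{j-1}]^{n/j}\ge\mathbb E[Y_j^{1/n}\mid\mathcal F_{j-1}]^n.
$$

Iterating and applying Jensen's inequality, with $P_A=\mathbb P(\sigma\in A\mid G)$, gives

$$
\Phi_0'-\Phi_0\ge n\log P_A+\mathbb E[H'-H\mid G,\sigma\in A].
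$$

Multiply by $P_A/a$ and take expectations. Use (11) on the left and $P_A\log P_A\ge-1$ on the right. Minimizing over $\varphi'$ proves (a).

(b) The lower bound follows from (13). For the upper bound, normalize the multipliers of $\nu_A$ and $\nu_{A'}$ so that $E\Phi_0^A=E\Phi_0^{A'}=0$, and combine them into one multiplier. The inequality $(y+y')^\theta\le y^\theta+y'^\theta$ for $\theta\le1$, applied at each level of (6), gives

$$
e^{\Phi_0/n}\le e^{\Phi_0^A/n}+e^{\Phi_0^{A'}/n}.
$$

Hence $E\Phi_0\le n\log2+C\sqrt N$ by (11). ∎

Lemma 1 controls fluctuations for a given $\sigma$. The next lemma removes the dependence on $\sigma$.

**Lemma 3.** *For large $N$, every law $\mu$ on $K$ has a restriction $\nu=\mu_{A_*}$ with $\mu(A_*)\ge N^{-1/4}$ such that*

$$
\operatorname{Var}(z_j\cdot\sigma/N)=o(1)\tag{14}
$$

*for all $j$, all $t\in[0,\beta]$, and all $x\in[0,x_*]^{n-1}$.*

We call such a $\nu$ a *pure restriction* of $\mu$.

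*Proof.* For nonempty $A\subset\operatorname{supp}\mu$, put $f_A=F_{\mu_A}-F_{\mu_A}(0,0)$. These functions are uniformly bounded and Lipschitz on $D$. Let $\theta=(\log N)^{-1/2}$, and choose $A_*$ to maximize

$$
\|f_A\|_{L^2(D)}^2+\theta\log\mu(A).
$$

Comparison with the full support gives $\mu(A_*)\ge e^{-C_n/\theta}\ge N^{-1/4}$.

Split $A_*$ into $A$ and $A'$, with $\nu(A)=a\in(0,1)$. Maximality gives $\|f_A\|^2\le\|f_{A_*}\|^2-\theta\log a$, and similarly for $A'$. By Lemma 2(b),

$$
a(1-a)\|f_A-f_{A'}\|^2
=a\|f_A\|^2+(1-a)\|f_{A'}\|^2-\|af_A+(1-a)f_{A'}\|^2
\le\theta\log2+\frac{C_n}{\sqrt N}.
$$

Fix $\xi>0$. If $a\ge\xi$, it follows that $f_A-f_{A_*}=o(1)$ in $L^2(D)$. By the Lipschitz bound, this holds uniformly on $D$.

Now change $x_j$ by $s\in[-1,1]$ and call the result $x'$. Lemma 2(a), (13), and Lemma 1 give

$$
s\,e_j(A)\le f_A(t,x')-f_A(t,x)+o(1)\le s\,e_j(A_*)+\frac{Qs^2}2+o(1).
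$$

Taking small $s$ of both signs shows that $e_j(A)-e_j(A_*)=o(1)$ for all $A$ of mass at least $\xi$. Consequently, for large $N$, each of the two sets on which $\pm(e_j(\{\sigma\})-e_j(A_*))>\xi$ has mass below $\xi$.

By (9), $|e_j(\{\sigma\})|\le2Qx_*$. Since $\xi$ is arbitrary, the variance of $e_j(\{\sigma\})$ tends to zero. Lemma 1 bounds the remaining conditional variance by $Q/N$. ∎

## 4. Replica Analysis

Let $\nu$ be a pure restriction, let $t\in[0,\beta]$, and suppose $1/n\le x_j\le x_*$ for every $j$. Two replicas *branch at level* $l$ if they are conditionally independent copies given $\mathcal F_l$. We write $\mathbb E_l$ for their expectation and $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$ for their overlap. The first lemma is a variant of the Ghirlanda–Guerra argument [21].

**Lemma 4.** *For $1\le l\le n-1$,*

$$
\mathbb E_l(R-q_l)^2\le2Q(q_{l+1}-q_l)+o(1).
$$

*Proof.* Let $D_l$ be the Hessian of $\Phi_l$ with respect to an added field $y\cdot\sigma$, and put $d_l=\mathbb E[\sigma^{\rm T}D_l\sigma]/N^2$. We have $\partial_jr_l=x_j\sigma^{\rm T}D_l\sigma/N$ for $j\le l$, and $\partial_jr_l=0$ otherwise. Apply (9) with $f=r_l-q_l$ and use (14). This gives

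$$
\operatorname{Cov}(r_l,a_j)=-d_l1_{\{j\le l\}}+o(1).
$$

The identity also holds for $j=n$, since $a_n=Q$. As $a_{j+1}-a_j=r_j/n$ and $r_n=Q$, we obtain

$$
\operatorname{Var}r_l=nd_l+o(1),\qquad \operatorname{Cov}(r_l,r_{l+1})=o(1).
$$

Therefore

$$
\operatorname{Var}r_l\le\mathbb E(r_{l+1}-r_l)^2+o(1)\le Q(q_{l+1}-q_l)+o(1).
$$

By (8), $\operatorname{Cov}(\sigma\mid\mathcal F_l)\preceq nD_l$, so $\mathbb E_l(R-r_l)^2\le nd_l$. Since $r_l$ is the conditional mean of $R$ given $\sigma$ and $\mathcal F_l$, the two variances add. ∎

Let $q(u)=q_{\lfloor nu\rfloor}$ for $0\le u<1$, and define

$$
\Lambda(s)=Q-\int_0^1\max(s,q(u))\,du,\qquad \psi_t(\lambda)=(1+t\lambda)^{-2}.
$$

**Lemma 5.** *There are numbers $\omega_n'\to0$, depending only on $\alpha,L,\beta$, such that for large $N$,*

$$
\Big|\frac{\mathbb E|G\sigma|^2}N-\alpha\int_0^Q\psi_t(\Lambda(s))\,ds\Big|\le\omega_n'.
$$

*Proof.* Put $T(\sigma,\sigma')=G\sigma\cdot G\sigma'/N$ and $T_l=\mathbb E_lT=\mathbb E|Gm_l|^2/N$. Then $0\le T_0\le\dots\le T_n\le C$.

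Two replicas branching at level $l<n$ have log-density

$$
H(\sigma)+H'(\sigma')-\frac1n\sum_{j<l}\Phi_j-\frac{l+2}n\Phi_l-\frac1n\sum_{l<j<n}(\Phi_j+\Phi_j'),
$$

where primes now refer to the second branch. Integrate the factor $G\sigma$ in $T_l$ by parts. Differentiating $G\sigma'$ gives $(p/N)q_l$. Differentiating $H+H'$ gives $-t\,\mathbb E_l[QT(\sigma,\sigma')+R(\sigma,\sigma')T(\sigma',\sigma')]$.

By (8), differentiating a term $\Phi_j$ or $\Phi_j'$ gives $-t$ times the mean of $R(\sigma,\sigma'')T(\sigma'',\sigma')$, where a third replica $\sigma''$ branches off at that node. The branching levels of the pairs $(\sigma,\sigma'')$ and $(\sigma'',\sigma')$ are $(j,j)$ for $j\le l$. For $j>l$ they are $(j,l)$ on the first branch and $(l,j)$ on the second.

Replace each overlap by its mean, using $|T|\le Q\|G\|^2$ and the Cauchy–Schwarz inequality. We get

$$
T_l+t\Big[QT_l+q_lT_n-\frac1n\sum_{j<l}q_jT_j-\frac{l+2}nq_lT_l-\frac1n\sum_{l<j<n}(q_jT_l+q_lT_j)\Big]=\alpha q_l+\Delta_l.\tag{15}
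$$

The same calculation with one replica gives

$$
T_n+t\Big[QT_n-\frac1n\sum_{j<n}q_jT_j\Big]=\alpha Q+\Delta_n.\tag{16}
$$

The bounds of Lemma 4 telescope, and level zero has weight $1/n$. Hence

$$
|\Delta_n|+\frac1n\sum_{l<n}|\Delta_l|\le\frac C{\sqrt n}+o(1).
$$

Appendix A shows that these equations imply the claim. ∎

A *grid trial* is a trial with the present value of $Q$ for which $\gamma$ takes values in $\{\beta j/n:1\le j<n\}$. For such a trial define $x^\tau\ge0$ by

$$
(x_j^\tau)^2=\alpha\beta^2\int_{\{\gamma=\beta j/n\}}\kappa^2ds.
$$

**Proposition 6.** *There are numbers $\omega_n\to0$, depending only on $\alpha,L,\beta$, such that for large $N$ every pure restriction satisfies*

$$
\Big|F_\nu(\beta,0)-\inf_{\text{grid }\tau}\big\{F_\nu(0,x^\tau)-\beta\Theta(\tau)\big\}\Big|\le\omega_n.
$$

*Proof.* Put $v_j=x_j^2$ and $a(u)=Q-\int_u^1q$. By (10) and the monotonicity of $q$,

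$$
\partial_{v_j}F_\nu=\tfrac12a(j/n)\in[0,Q/2],\qquad
\Lambda(s)=\min_{0\le u\le1}\{a(u)-su\}.\tag{17}
$$

Given measurable functions $\rho(t,s)\in[0,2t]$ and $u(t,s)\in\{1/n,\dots,(n-1)/n\}$, consider the path

$$
v_j(t)=n^{-2}+\alpha\int_t^\beta\!\!\int_0^Q\rho\,1_{\{u=j/n\}}\,ds\,dt'.
$$

It stays in the range of Lemma 5. Let $(x_j^\circ)^2=v_j(0)-n^{-2}$. Integrating along the path gives

$$
F_\nu(0,x^\circ)-F_\nu(\beta,0)=\frac\alpha2\int_0^\beta\!\!\int_0^Q\big[\psi_t(\Lambda(s))+\rho\,a(u)\big]ds\,dt+O(\beta\omega_n'+L/n),\tag{18}
$$

where $\Lambda$ and $a$ are evaluated on the path. Define $\psi_t^*(\rho)=\inf_{\lambda\ge0}\{\psi_t(\lambda)+\rho\lambda\}$. By (17),

$$
\psi_t(\Lambda(s))+\rho\,a(u)\ge\psi_t^*(\rho)+\rho su.\tag{19}
$$

For $0<\kappa\le1$ and $\lambda_\kappa=(1-\kappa)/(\beta\kappa)$, direct integration gives

$$
\int_0^\beta\psi_t(\lambda_\kappa)dt=\beta\kappa,\qquad
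-\int_0^\beta\psi_t'(\lambda_\kappa)dt=\beta^2\kappa^2.\tag{20}
$$

*Upper bound on $F_\nu(\beta,0)$.* Given a grid trial, choose $u=\gamma(s)/\beta$ and $\rho=-\psi_t'(\lambda_{\kappa(s)})$, with $\rho=0$ where $\kappa=0$. Then $x^\circ=x^\tau$. Convexity of $\psi_t$ and (20) give $\int_0^\beta\psi_t^*(\rho)dt=\beta(2\kappa-\kappa^2)$. By (19), the main term in (18) is at least $\beta\Theta(\tau)$.

*Lower bound.* Choose the path adaptively. Take $\rho=-\psi_t'(\Lambda(s))$, and take $u=j/n$ for $s\in I_j$, where

$$
I_1=[0,q_1),\qquad I_j=[q_{j-1},q_j)\quad(1<j<n-1),\qquad I_{n-1}=[q_{n-2},Q].
$$

The equations $\dot v_j=\alpha\int_{I_j}\psi_t'(\Lambda(s))ds$ have a bounded continuous right side. Peano's theorem gives a solution backward from $v_j(\beta)=n^{-2}$. The chosen $u$ is within $1/n$ of a minimizer in (17), so (19) is an equality up to $\rho Q/n$.

It remains to turn this path into one trial. Define $\kappa(s)\in[0,1]$ by $\beta^2\kappa(s)^2=\int_0^\beta\rho\,dt$. Testing the infimum defining $\psi_t^*$ at $\lambda_{\kappa(s)}$ gives

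$$
\int_0^\beta\psi_t^*(\rho)\,dt\le\beta(2\kappa-\kappa^2),
$$

which also holds when $\kappa=0$.

Under the measure $\rho\,ds\,dt$, the pair $(s,u)$ has the atomless first marginal $\beta^2\kappa^2ds$. Among couplings with the same two marginals, the integral of $su$ is maximized by a nondecreasing map $u=\gamma(s)/\beta$. The resulting grid trial has $x^\tau=x^\circ$, and the main term in (18) is at most $\beta\Theta(\tau)+C/n$. ∎

We next remove the constraint on the law. Fix $\varphi_0:K\to\mathbb R$. For nonempty $K'\subset K$, write

$$
F_0=F^K(\beta,0,\varphi_0),\qquad P(K',\tau)=F^{K'}(0,x^\tau,\varphi_0)-\beta\Theta(\tau).
$$

**Proposition 7.** *(a) Every grid trial satisfies $F_0\le P(K,\tau)+\omega_n+o(1)$.*

*(b) For large $N$, there is a cover of $K$ by at most $C_n$ sets $K_i$, with grid trials $\tau_i$, such that*

$$
P(K_i,\tau_i)\le F_0+\omega_n+2/n+o(1).
$$

*Proof.* (a) Let $\mu$ be the law of $\sigma$ at $(\beta,0,\varphi_0)$, and let $\nu$ be a pure restriction of it. Lemma 2(a) gives $F_\nu(\beta,0)+\nu(\varphi_0)/N\ge F_0-o(1)$. By Proposition 6, every grid trial satisfies

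$$
F_\nu(0,x^\tau)+\nu(\varphi_0)/N-\beta\Theta(\tau)\ge F_0-\omega_n-o(1).\tag{21}
$$

Now apply (13).

(b) The vectors $(x^\tau,\Theta(\tau))$ form a bounded subset of $\mathbb R^n$. We can therefore choose a set $\mathcal T$ of at most $C_n$ grid trials that attains the infimum in Proposition 6 within $1/n$, for every $\nu$. Put $E_0=F_0+\omega_n+2/n$. For $y\in\mathbb R^K$, define

$$
\|y\|_\tau=\exp\Big\{\frac Nn\big[F(0,x^\tau,\varphi_0+n\log|y|)-\beta\Theta(\tau)-E_0\big]\Big\}.
$$

This is a norm, monotone in $|y|$. Indeed, at $t=0$ the number $e^{\Phi_0/n}$ is obtained by taking a weighted $\ell^n$ norm of $y$, followed by the $L^{n-1},\dots,L^1$ norms in $z_{n-1},\dots,z_1$. Let $\mathcal D$ be the Minkowski sum of the unit balls over $\tau\in\mathcal T$.

Suppose that the constant vector $\mathbf 1$ is not in $\mathcal D$. The set $\mathcal D$ is compact, convex, and invariant under sign changes of the coordinates. Thus a separating functional can be chosen to be a probability $\mu$, and then

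$$
\mu(y)\le\|y\|_\tau\qquad(y\in\mathbb R^K,\ \tau\in\mathcal T).
$$

Let $\nu$ be a pure restriction of $\mu$. For any $\varphi$ on its support, take $y=e^{(\varphi-\varphi_0)/n}$ there and $y=0$ elsewhere. Jensen's inequality gives $\|y\|_\tau\ge N^{-1/4}e^{\nu(\varphi-\varphi_0)/n}$. Taking logarithms and minimizing over $\varphi$ yields

$$
F_\nu(0,x^\tau)+\nu(\varphi_0)/N-\beta\Theta(\tau)\ge E_0-o(1)\qquad(\tau\in\mathcal T).
$$

Proposition 6 and (13) now give $F_0\ge F_0+1/n-o(1)$, a contradiction.

Hence $\mathbf 1=\sum_\tau y_\tau$ with $\|y_\tau\|_\tau\le1$. The sets $K_\tau=\{|y_\tau|\ge1/|\mathcal T|\}$ cover $K$, and $\|1_{K_\tau}\|_\tau\le|\mathcal T|$. For each nonempty one, this says that $P(K_\tau,\tau)\le E_0+(n/N)\log|\mathcal T|$. ∎

**Proof of the Theorem.** By Appendix B, it suffices to compare the Gaussian mean $E\varepsilon$ with $\varepsilon_M$. If $Q\le Q(w)$ on $A$, put

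$$
e(A,Q)=\frac1N\inf_{w\in A}\Big\{\frac12|G\sigma_Q(w)|^2+\mathcal C(w)\Big\}.
$$

Its variance is $O(1/N)$ by the Poincaré inequality.

Map each $w\in A$ to a point $\pi(w)$ within $\beta^{-2}\sqrt N$ of $\sigma_Q(w)$, in a net of the sphere with at most $(1+2\beta^2\sqrt L)^N$ points. Let $K=\pi(A)$ and $\varphi_0(\sigma)=-\beta\inf_{\pi(w)=\sigma}\mathcal C(w)$. A log-sum of exponentials differs from the largest exponent by at most $\log|K|$. Together with (C1) and the symmetry of the $z_j$, this gives

$$
|Ee(A,Q)+F_0/\beta|\le\eta_\beta,\qquad
|\mathcal P(\pi^{-1}K',\tau)+P(K',\tau)/\beta|\le\eta_\beta\tag{22}
$$

for all nonempty $K'\subset K$ and all grid trials. Here $\eta_\beta=O((1+\log\beta)/\beta)$, with a constant depending only on $\alpha$ and $L$.

(a) Take $\beta>M$. Any trial of order at most $M$ can be rounded to a grid trial, at a cost $O(\beta/n)$ by (C2). Apply Proposition 7(a) and (22), and let $N$, then $n$, then $\beta$ tend to infinity. We obtain $Ee(A,Q)\ge\mathcal P(A,\tau)-o(1)$, uniformly over sets and admissible trials of order at most $M$.

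Shortening $\sigma(w)$ decreases its sample risk. Thus every cover in (4) satisfies $\varepsilon\ge\min_ie(A_i,Q_i)$. The variance bound gives $E\varepsilon\ge\varepsilon_M-o(1)$.

(b) Divide $\mathcal W$ into the shells $A_i=\{i\xi\le Q(w)<(i+1)\xi\}$. For every nonempty shell,

$$
\varepsilon\le e(A_i,i\xi)+\xi\|G\|^2/2.
$$

Apply Proposition 7(b) to each shell and pull the cover back by $\pi$. By (22), every piece has

$$
\mathcal P\ge E\varepsilon-O(\xi)-2\eta_\beta-(\omega_n+2/n)/\beta-o(1).
$$

Choose $\xi$ and $\beta$, and then $n$, so that the total error is below $\delta/2$. The number of pieces and the orders of their trials then depend only on $\alpha,L,\delta$. ∎

## 5. Examples

### Linear cost

In the model of [4], the assets are independent with variances $v_i$, the budget is $\sum_iw_i=N$, and the cost is $\eta\sum_ic_iw_i$. Let $Q_0=\langle v^{-1}\rangle^{-1}$, where brackets average over assets. Let $\bar c$ and $V_c$ be the mean and variance of $c_i$ under weights proportional to $v_i^{-1}$.

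On the shell $Q(w)=Q$, a trial with $\gamma=0$ and constant $\kappa$ gives

$$
\mathcal P\ge\eta\bar c+\frac{\alpha Q}2(2\kappa-\kappa^2)-\sqrt{(Q-Q_0)\big(\eta^2V_c/Q_0+\alpha Q\kappa^2\big)}.
$$

Take $\kappa=1-1/\alpha$ and use $2\sqrt{ab}\le(\alpha-1)a+b/(\alpha-1)$. The dependence on $Q$ cancels, leaving

$$
\mathcal P\ge\frac{\alpha-1}{2\langle v^{-1}\rangle}+\eta\bar c-\frac{\eta^2\langle v^{-1}\rangle V_c}{2(\alpha-1)}.
$$

The right side is the minimum found in [4].

### A fixed fee

The cover in (4) is necessary even when all portfolios have the same true risk. Let $\Gamma=I$ and $\mathcal W=\{|w|^2=N\}$. Keeping a given portfolio $w_0$ is free, and every other portfolio costs $N(\sqrt\alpha-\frac12)$. By the law of large numbers and [18], both options have limiting value $\alpha/2$, so $\varepsilon\to\alpha/2$.

**Proposition 8.** *In this market, $\limsup_N\sup_\tau\mathcal P(\mathcal W,\tau)<\alpha/2$, where the supremum is over admissible trials of all orders.*

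*Proof.* The control $b_s=-\sigma_Q(w_0)$ in (5) gives

$$
\mathcal P\le\frac\alpha2-\frac\alpha2\Big[1-Q+\int_0^Q(1-\kappa)^2ds+\int_0^Q(Q-s)\gamma\kappa^2ds\Big].
$$

If the claim fails, the bracket tends to zero along a sequence of trials.

Fix $s_0<1$. Use the zero control up to time $s_0$. After that use $b_s=-\sigma_*$, where $\sigma_*$ is the point of the sphere of radius $\sqrt{NQ}$ opposite to $\int_0^{s_0}\kappa\,dW$. This gives

$$
\mathcal P\le\frac\alpha2+\sqrt\alpha-\frac12-\Big(\alpha Q\int_0^{s_0}\kappa^2ds\Big)^{1/2}+\frac\alpha2\int_0^{s_0}\gamma\kappa^2ds+o(1).
$$

Along the sequence, the right side tends to $\frac\alpha2-\frac12+\sqrt\alpha(1-\sqrt{s_0})$. For $s_0$ close to one this is a contradiction. ∎

### Correlated assets traded in lots

Fix real numbers $b_0,\dots,b_r$, a finite set $\Omega\subset\mathbb R$ containing $1$, and any function $c:\Omega\to\mathbb R$. With indices taken modulo $N$, let

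$$
x_{i\mu}=\sum_{k=0}^rb_kg_{i+k,\mu},\qquad
\mathcal W=\Big\{w\in\Omega^N:\sum_iw_i=N\Big\},\qquad
\mathcal C(w)=\sum_ic(w_i).
$$

**Proposition 9.** *For $\alpha>1$, $\varepsilon$ converges in probability to a constant that does not depend on the law of $g$.*

*Proof.* By Appendix B, it suffices to show that the bounded sequence of Gaussian means $\bar\varepsilon_N$ converges. Fix $\delta\in(0,1)$. Choose $\beta$ with $\eta_\beta,\beta^{-2}\le\delta$, then $n$ with $\omega_n\le\delta$, and then any sufficiently large $N_0\ge1/\delta$.

In dimension $N_0$, some shell $A$ of width $\delta$ has $Ee(A,Q)\le\bar\varepsilon_{N_0}+\delta$. Let $(K,\varphi_0)$ be its discretization. By (21) and (22), there is a law $\nu$ such that, for all grid trials,

$$
F_\nu(0,x^\tau)+\nu(\varphi_0)/N_0-\beta\Theta(\tau)\ge-\beta(\bar\varepsilon_{N_0}+4\delta).\tag{23}
$$

For large $N$, take $m=\lfloor N/N_0\rfloor$. Embed $K^m$ in $\mathbb R^N$ by setting the remaining coordinates equal to $\sqrt Q$, and sum $\varphi_0$ over the blocks. At $t=0$ the recursion (6) factorizes. The multiplier of $\mu=\nu^{\otimes m}$ is therefore a sum of block multipliers, which can be chosen bounded uniformly in $\tau$.

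A pure restriction $\hat\nu$ of $\mu$ has density at most $N^{1/4}$. By Cauchy–Schwarz, the means of these sums under $\hat\nu$ and $\mu$ differ by $o(N)$. Lemma 2(a) then gives (23) for $\hat\nu$ in dimension $N$, up to $o(1)$. Proposition 6 and (13) show that the mean minimum per asset over $K^m$ is at most $\bar\varepsilon_{N_0}+O(\delta)+o(1)$.

Concatenating feasible blocks and padding with ones gives a feasible portfolio $w$. Its vector $\sigma(w)$ is within $O(\sqrt{\delta N})$ of the corresponding point of $K^m$, and the padding adds a cost $O(N_0)$. Hence $\limsup_N\bar\varepsilon_N\le\bar\varepsilon_{N_0}+O(\sqrt\delta)$. Take the lower limit in $N_0$ and let $\delta\to0$. ∎

## 6. Conclusion

For $\alpha>1$ and feasible sets of bounded true risk, we have expressed the minimal investment risk with cost through problems whose random term is linear, for arbitrary covariances and arbitrary costs bounded below. This includes the unequal buying and selling costs and the nonlinear costs proposed in [4]. The order parameter must be allowed to vary over the feasible set, but at each accuracy a bounded number of values suffices.

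The formula is a variational characterization. We do not claim that it can be evaluated efficiently, and we have not estimated how $M$ depends on $\delta$. The condition $p>N$ enters the proof of the theorem only in Lemma 1. Extending the result to $\alpha\le1$, or to absolute deviation and expected shortfall, would require a substitute for that lemma.

## Appendix A: The Overlap Equation

We complete the proof of Lemma 5. Suppose that (15) and (16), with errors $O(n^{-1/2})$, did not imply its conclusion for any sequence $\omega_n'\to0$. Take counterexamples with $n\to\infty$ and a discrepancy bounded away from zero.

By Helly's theorem, along a subsequence the bounded monotone functions $q_{\lfloor nu\rfloor}$ and $T_{\lfloor nu\rfloor}$ converge almost everywhere to $q(u)$ and $T(u)$. We may also assume that $t$, $Q$, and $T_n$ converge; call the last limit $\bar T$. The integral $\int_0^Q\psi_t(\Lambda)$ converges as well. It therefore suffices to prove that the limit satisfies $\bar T=\alpha\int_0^Q\psi_t(\Lambda)$.

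We use the algebra of Parisi matrices [22]. For a function $f$ with an attached number $\bar f$, put

$$
\lambda_f(u)=\bar f-uf(u)-\int_u^1f.
$$

Take $\bar q=Q$, and define

$$
(q\circ T)(u)=\lambda_qT+q\lambda_T+uqT-\int_0^uqT,\qquad
\overline{q\circ T}=Q\bar T-\int_0^1qT.
$$

The limits of (15) and (16) say that

$$
T+t\,q\circ T=\alpha q,\tag{A1}
$$

both almost everywhere and for the attached numbers.

We have $\lambda_{q\circ T}=\lambda_q\lambda_T$. For smooth functions, both sides agree at $u=1$ and have the same derivative, because $\lambda_f'=-uf'$ and $(q\circ T)'=\lambda_qT'+q'\lambda_T$. The general case follows by approximation in $L^2$. Since $\lambda_q\ge0$, (A1) gives

$$
\lambda_T=\frac{\alpha\lambda_q}{1+t\lambda_q}.
$$

Letting $u\downarrow0$ in (A1) then gives $T(0+)=\alpha q(0+)\psi_t(\lambda_q(0+))$.

Now set

$$
T^*(u)=\alpha\int_0^{q(u)}\psi_t(\Lambda(s))ds,\qquad \bar T^*=\alpha\int_0^Q\psi_t(\Lambda(s))ds.
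$$

Since $\Lambda(q(u))=\lambda_q(u)$ and $-\Lambda'(s)=|\{u:q(u)\le s\}|$, Fubini's theorem gives

$$
\lambda_{T^*}(u)=-\alpha\int_{q(u)}^Q\psi_t(\Lambda)\Lambda'\,ds=\frac{\alpha\lambda_q(u)}{1+t\lambda_q(u)}.
$$

Also $T^*(0+)=T(0+)$, because $\Lambda$ is constant on $[0,q(0+)]$. Thus $f=T-T^*$ has $\lambda_f=0$. This is a linear differential equation for $\int_u^1f$, and its solution is $f\equiv\bar f$. As $f(0+)=0$, we conclude that $\bar T=\bar T^*$. ∎

## Appendix B: Non-Gaussian Returns

We prove that $\varepsilon$ minus its Gaussian mean tends to zero in probability, uniformly over markets. The separation of large and small coordinates follows Oymak and Tropp [7].

*Truncation.* Approximate $g$ in $L^2$ by a bounded function $g'$ of $g$ with mean zero and variance one. By [18], the corresponding matrices satisfy $\|G-G'\|\le(1+\sqrt\alpha)\|g-g'\|_2+o(1)$ in probability. The minimum (1) changes by at most $L\|G-G'\|(\|G\|+\|G'\|)/2$. We may therefore assume that $g$ is bounded.

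*Discretization.* Round the coordinates of each $\sigma(w)$ toward zero to multiples of a fixed $\xi>0$, and assign to each resulting point the infimum of the corresponding costs. This changes $\varepsilon$ by $O(\xi\|G\|^2)$ and leaves at most $e^{C_\xi N}$ points.

The *head* of a point is the vector obtained by keeping only its coordinates of modulus above $N^{1/12}$. There are at most $LN^{5/6}$ such coordinates, so there are $e^{o(N)}$ heads. Let $Z_h$ be the sum of $\exp\{-\beta(|G\sigma|^2/2+\mathcal C)\}$ over points with head $h$. Up to $C_\xi/\beta$, the minimum per asset equals $\min_h\{-\log Z_h/(\beta N)\}$. We fix $\xi$ and $\beta$, and at the end let $\beta\to\infty$ and then $\xi\to0$.

*Concentration.* Put $y_\mu=(G\sigma)_\mu$, and let $\langle\cdot\rangle_\mu$ be the Gibbs average with period $\mu$ removed. Removing this period changes $\log Z_h$ by at most $\beta\langle y_\mu^2\rangle_\mu/2$. For bounded or Gaussian entries, $y_\mu$ is sub-Gaussian uniformly in $\sigma$. By Jensen's inequality, the change is uniformly subexponential given the other periods. The martingale Bernstein inequality gives

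$$
\Pr\big(|\log Z_h-E\log Z_h|>\delta N\big)\le2e^{-cN}
$$

for each $\delta>0$, with $c>0$ independent of $h$ and of the market. A union bound over heads reduces the problem to comparing $E\log Z_h$ under the two laws.

*Columns outside the head.* Replace these entries one at a time by Gaussian entries. The third derivative of $\log Z_h$ with respect to $g_{i\mu}$ has modulus at most $CN^{-5/4}(1+\langle|y_\mu|^3\rangle)$. The weight of period $\mu$ decreases with $|y_\mu|$, so

$$
\langle|y_\mu|^3\rangle\le\langle|y_\mu|^3\rangle_\mu.
$$

The Gibbs measure on the right is independent of that period. Hence each third-order Taylor remainder has mean $O(N^{-5/4})$. The first two moments agree, and the total error is $O(N^{3/4})$.

*Columns in the head.* The other columns are now Gaussian. By rotation invariance, the conditional mean of $N^{-1}\log Z_h$ given the head columns depends only on $\ell=|Gh|/\sqrt N$, and its derivative in $\ell$ has modulus at most $C(1+\ell)$. Under either law, $\ell^2$ has mean $p|h|^2/N^2$ and variance $O(1/N)$. Replacing the head columns therefore changes the mean by $o(1)$, uniformly in $h$. ∎

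## References

1. H. Markowitz, J. Finance **7**, 77 (1952).
2. S. Ciliberti and M. Mézard, Eur. Phys. J. B **57**, 175 (2007).
3. F. Caccioli, I. Kondor, M. Marsili, and S. Still, arXiv:1404.4040.
4. T. Shinzato, *Replica approach for minimal investment risk with cost*, arXiv:1802.03322.
5. Y. Gordon, Israel J. Math. **50**, 265 (1985).
6. C. Thrampoulidis, S. Oymak, and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Proc. COLT (2015).
7. S. Oymak and J. A. Tropp, Inf. Inference **7**, 337 (2018).
8. M. Vilucchio, Y. Dandi, M. P. Rossignol, C. Gerbelot, and F. Krzakala, arXiv:2502.20003.
9. M. Stojnic, *Fully lifted random duality theory*, preprint (2023).
10. F. Guerra, Commun. Math. Phys. **233**, 1 (2003); M. Talagrand, Ann. Math. **163**, 221 (2006).
11. OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprint (2026), github.com/openai/math.
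12. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, arXiv:2611.03306.
13. J. Boursier and J.-C. Mourrat, arXiv:2610.18350.
14. J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, arXiv:2610.18744.
15. H.-B. Chen and J.-C. Mourrat, arXiv:2611.20870.
16. J.-C. Mourrat, Probab. Math. Phys. **2**, 281 (2021).
17. J. Barbier and N. Macris, Probab. Theory Relat. Fields **174**, 1133 (2019).
18. Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).
19. M. Boué and P. Dupuis, Ann. Probab. **26**, 1641 (1998); A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).
20. A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973); H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
21. S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998).
22. M. Mézard and G. Parisi, J. Phys. I (France) **1**, 809 (1991).
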